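# Actor-Critic but Not Critic-Actor: State Aggregation and a Third Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhatnagar, Borkar and Guin showed that the time scales of a tabular actor-critic algorithm can be exchanged without losing convergence to a near-optimal policy. We determine how much of this survives when the critic uses state aggregation. The value estimates and the averaged policy of the critic-actor scheme remain near-optimal, but its policy iterates need not. For every discount factor we construct a six-state problem, with arbitrarily small approximation error, on which actor-critic converges almost surely to a near-optimal policy while the critic-actor policy almost surely fails to converge. With positive probability, the latter is infinitely often almost as bad as acting uniformly at random. This holds from every initial condition and for all power-logarithmic Robbins–Monro step-sizes. The cause is an oscillation on a third time scale, the geometric mean of the other two.

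## I. Introduction

Algorithm 3 of Konda and Borkar [1] couples a temporal-difference critic to a Boltzmann actor whose parameters are clipped to an interval. In its original form, actor-critic (AC), the critic takes the larger steps. Bhatnagar, Borkar and Guin [2] gave the larger steps to the actor and called the result critic-actor (CA). They interpret CA as value iteration, and their main theorem says that in the tabular case both its values and its policies become near-optimal. They also report that AC and CA perform alike when groups of ten states share a critic parameter (Experiment 6 of [2]).

State aggregation is the natural first extension of that theorem. The obstacle to linear approximation mentioned in [2] is the nonlinearity of the value update, and for aggregation this obstacle disappears: aggregated value iteration converges [3], and aggregated policy iteration does not oscillate [4]. One would therefore expect the theorem to extend.

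We show that only part of it does. On every finite problem, the aggregated CA critic satisfies the error bound of aggregated value iteration, up to a clipping term, and the averaged policy has a corresponding loss bound (Theorem 3). For the policy iterates we give a counterexample (Theorem 12). For any discount factor $\gamma$ and any $\epsilon>0$, it has six states grouped in pairs, costs in $[-1,1]$, and approximation error at most $\epsilon$. On this example:

- AC converges almost surely to a policy with loss at most $\epsilon$.
- The CA critic converges almost surely to the same limit as the AC critic, but the CA policy almost surely does not converge.
- With positive probability, the loss of the CA policy has upper limit at least $(1-\epsilon)/(2(1-\gamma))$. Acting uniformly at random loses at most $1/(2(1-\gamma))$.

The mechanism is as follows. A clipped actor responds to the signs of the estimated advantages, and aggregation can pin the critic where some of them vanish. Near such a point, a fast actor and a slow critic form a second-order system with step $\sqrt{a(n)b(n)}$, where $a(n)$ and $b(n)$ are their step-sizes. In our example this system behaves like three bouncing balls that keep one another in motion.

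The closest earlier phenomenon is chattering, in which a value parameter settles while the greedy policy keeps switching [5, §6.4.2], [6]. It is studied under aggregation in [7] and through sliding modes in [8]. In our example the greedy policy never switches, and the sampling law does not depend on the policy.

Among later works, Panda and Bhatnagar [9] analyse a critic-actor scheme with a linear critic and a different, policy-gradient actor. Singh, Borkar and Moulines [10] obtain last-iterate rates for a clipped Boltzmann actor in the AC order. Borkar [11] treats fast recursions without a unique equilibrium through their invariant measures, which leaves convergence of the fast iterate undecided. We know of no published example in which exchanging the time scales of the algorithm of [1] destroys convergence.

Two ingredients are familiar elsewhere. Square-root time scales occur at degenerate points of two-time-scale minimax methods [12], and the linear instability below is the flutter caused by circulatory forces in mechanics [13].

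## II. The Basic Framework

Consider a Markov decision process (MDP) with finite state set $S$, finite action set $U$, transition probabilities $p(i,u,j)$, costs $g(i,u,j)$ and discount factor $\gamma\in(0,1)$. Write $V_\pi$ for the discounted cost of a stationary randomised policy $\pi$, and $V^*,Q^*$ for the optimal value and Q-value functions. The norm $\|\cdot\|$ is the maximum norm, and $|\cdot|$ is the Euclidean norm. Put
$$k_{iu}(V)=\sum_j p(i,u,j)\big(g(i,u,j)+\gamma V(j)\big)-V(i),\qquad \Delta(i,u)=Q^*(i,u)-V^*(i).$$

The *loss* of $\pi$ is $\mathcal L(\pi)=\|V_\pi-V^*\|$. If $P_\pi$ is the transition matrix under $\pi$, then
$$V_\pi-V^*=(I-\gamma P_\pi)^{-1}\Delta_\pi,\qquad \Delta_\pi(i)=\sum_u\pi(i,u)\Delta(i,u).\tag{1}$$

An *aggregation* is a partition of $S$ into blocks. Let $[i]$ be the block containing $i$. The approximation error is
$$\omega=\max_{[i]=[j]}|V^*(i)-V^*(j)|.$$

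## III. The Two Algorithms with an Aggregated Critic

The critic stores a number $r_n(C)$ for each block $C$, and $V_n(i)=r_n([i])$. The policy is $\pi_n(i,u)\propto e^{\theta_n(i,u)}$. Let $\Gamma$ be the projection onto $[-\Theta,\Theta]$; the radius $\Theta$ is called $\theta_0$ in [2].

At step $n$, a state $Y_n$ and a state-action pair $Z_n$ are selected. We then draw $\phi_n\sim\pi_n(Y_n,\cdot)$, $\xi_n\sim p(Y_n,\phi_n,\cdot)$ and, independently, $\xi_n'\sim p(Z_n,\cdot)$. The updates are
$$r_{n+1}(C)=r_n(C)+a(\nu_1(C,n))\big[g(Y_n,\phi_n,\xi_n)+\gamma V_n(\xi_n)-V_n(Y_n)\big]I\{Y_n\in C\},$$
$$\theta_{n+1}(i,u)=\Gamma\Big(\theta_n(i,u)+b(\nu_2(i,u,n))\big[V_n(i)-g(i,u,\xi'_n)-\gamma V_n(\xi'_n)\big]I\{Z_n=(i,u)\}\Big).$$
Here $\nu_1$ and $\nu_2$ count the earlier updates of the component concerned. The initial condition is deterministic and arbitrary. With singleton blocks these are the recursions of [2].

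**Assumption 1 (Step-Sizes).** Each of the positive sequences $a(n),b(n)$ is asymptotic to a positive multiple of $n^{-\alpha}(\log n)^{\alpha'}$, with its own exponents. Moreover $\sum a(n)=\sum b(n)=\infty$ and $\sum(a(n)^2+b(n)^2)<\infty$.

**Assumption 2 (Sampling).** The pairs $(Y_n,Z_n)$ are identically distributed and independent of the past, with uniform marginals.

The scheme is AC if $b(n)=o(a(n))$, and CA if $a(n)=o(b(n))$. Assumption 1 covers every explicit schedule in [2], both theoretical and experimental.

A critic step of size at most one gives $\|r_{n+1}\|\le\max(\|r_n\|,\|g\|/(1-\gamma))$. Only boundedly many steps are larger, so $r_n$ is bounded. Put
$$\bar a_n(C)=\frac{a(\nu_1(C,n))}{|S|},\qquad \bar b_n(i,u)=\frac{b(\nu_2(i,u,n))}{|S||U|}.$$
By the strong law, $\bar a_n/a(n)$ and $\bar b_n/b(n)$ converge a.s. to positive constants. Conditioning on the history $\mathcal F_n$ before step $n$ gives
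$$r_{n+1}(C)=r_n(C)+\bar a_n(C)F_n(C)+e_n(C),\qquad F_n(C)=\sum_{i\in C}\sum_u\pi_n(i,u)k_{iu}(V_n),\tag{2}$$
$$\theta_{n+1}(i,u)=\Gamma\big(\theta_n(i,u)-\bar b_n(i,u)k_{iu}(V_n)+e_n'(i,u)\big).\tag{3}$$

The martingale differences $e_n,e'_n$ have a.s. summable conditional variances, so $\sum e_n$ and $\sum e_n'$ converge a.s. Summing (2) and using boundedness, we obtain
$$\frac{\sum_{l\le n}a(l)F_l(C)}{\sum_{l\le n}a(l)}\to0\quad\text{a.s.}\tag{4}$$

We use the following fact repeatedly, also with the signs reversed.

**Lemma 1.** Let $y_{n+1}-y_n\to0$. Suppose that, for large $n$, $y_{n+1}\le y_n-d_n+e_n$ whenever $y_n>L$, where $d_n\ge0$, $\sum d_n=\infty$ and $\sum e_n$ converges. Then $\limsup y_n\le L$.

*Proof.* The sequence cannot stay above $L$ forever. Each excursion exceeds $L$ by at most one increment plus a sum of consecutive $e_n$'s, and both tend to zero. ∎

## IV. What Survives of the Convergence Theorem

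In this section the scheme is CA, and the MDP, the aggregation and $\Theta$ are arbitrary.

### A. The Faster Recursion

**Lemma 2.** Almost surely, for every $\eta>0$ and all large $n$,
$$k_{iu}(V_n)\ge\eta\ \Rightarrow\ \theta_n(i,u)\le-\Theta+\eta,\qquad k_{iu}(V_n)\le-\eta\ \Rightarrow\ \theta_n(i,u)\ge\Theta-\eta.$$

*Proof.* Suppose $k_{iu}(V_n)\ge\eta$. Let $n'$ be the largest index with $\sum_{l=n'}^{n-1}\bar b_l(i,u)\ge6\Theta/\eta$. As $n\to\infty$, we have $n'\to\infty$ and $\sum_{l=n'}^{n-1}a(l)\to0$. Hence, for large $n$, $k_{iu}(V_l)\ge\eta/2$ on $[n',n]$.

On this interval, unless $\theta_{l+1}(i,u)=-\Theta$, equation (3) gives
$$\theta_{l+1}(i,u)\le\theta_l(i,u)-\eta\bar b_l(i,u)/2+e'_l(i,u).$$
If $-\Theta$ were never reached, summing would give $\theta_n(i,u)\le-2\Theta+o(1)$, which is impossible. Summing from the last visit to $-\Theta$ proves the first implication. The second is symmetric. ∎

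The fast actor thus sorts actions by the sign of $k_{iu}$. This differs from the greedy policy described as the attractor in [2]. For example, if all $k_{iu}$ at a state are positive, the policy there becomes uniform.

### B. The Slower Recursion

The sign rule is enough to control the critic.

**Theorem 3.** Let $\beta$ be the largest block size and $D=(|U|-1)\|\Delta\|e^{-2\Theta}$. Let $\bar\pi_n=\sum_{l\le n}a(l)\pi_l/\sum_{l\le n}a(l)$. Almost surely,
$$\limsup_n\|V_n-V^*\|\le\frac{\omega+D}{1-\gamma},\qquad \limsup_n\mathcal L(\bar\pi_n)\le\frac{2\beta(\omega+D)}{(1-\gamma)^2}.$$

*Proof.* Let $L=\limsup\|V_n-V^*\|$ and $\eta>0$. For large $n$, $k_{iu}(V_n)$ is within $\gamma L+\eta$ of $Q^*(i,u)-V_n(i)$.

Suppose $r_n(C)>\max_CV^*+\gamma L+D+2\eta$. Then $k_{iu}(V_n)\le\Delta(i,u)-D-\eta$ for $i\in C$. Some action has $\Delta(i,u)=0$, so Lemma 2 gives
$$\sum_ue^{\theta_n(i,u)}k_{iu}(V_n)\le-e^{\Theta}(D+\eta)+(|U|-1)e^{-\Theta}\|\Delta\|+o(1)=-\eta e^\Theta+o(1).$$
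Thus $F_n(C)\le-\eta/(2|U|)$ for large $n$.

If instead $r_n(C)<\min_CV^*-\gamma L-2\eta$, then every $k_{iu}(V_n)$ with $i\in C$ is at least $\eta$, and $F_n(C)\ge\eta$. Lemma 1 now yields $L\le\omega+\gamma L+D+2\eta$. Letting $\eta\to0$ proves the first bound.

For the second, note that $k_{iu}(V_n)\ge\Delta(i,u)-2\|V_n-V^*\|$. By (4),
$$\limsup_n\sum_{i\in C}\Delta_{\bar\pi_n}(i)\le2\beta L.$$
The summands are nonnegative, so (1) finishes the proof. ∎

As $\Theta\to\infty$, the first bound becomes the bound $\omega/(1-\gamma)$ for aggregated value iteration [3]. With singleton blocks it recovers, under our assumptions, the conclusion of [2] for $V_n$.

## V. An Example Separating the Two Schemes

Fix $0<\chi<\gamma<1$ and $0<s<1/4$. Put
$$\rho=\frac{\gamma-\chi}{\gamma(1-\chi)}\in(0,1),\qquad m=1-\gamma\rho=\frac{1-\gamma}{1-\chi}.$$
The MDP is defined as follows.

- The states are $i$ and $i'$ for $i\in\mathbb Z_3$. The blocks are $C_i=\{i,i'\}$, and $U=\{0,1\}$.
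- Under either action, a state of $C_i$ stays where it is with probability $\rho$. It moves to each state of $C_{i-1}$ with probability $(1-\rho)/2$.
- Action $u$ costs $u$ at state $i$. Both actions cost $-s$ at state $i'$.

The chain is ergodic, and its stationary law is uniform under every policy. Since actions do not affect transitions, the greedy policy for *any* value function is optimal.

Write $r_n(i)$ for $r_n(C_i)$, and define the $3\times3$ matrix $A$ by
$$(Ar)_i=m(r_i-\chi r_{i-1}).$$
This is $I$ minus $\gamma$ times a stochastic matrix. Hence $A\mathbf 1=(1-\gamma)\mathbf 1$ and $|(Ar)_i-r_i|\le\gamma\|r\|$. We have
$$k_{iu}(V_n)=u-(Ar_n)_i,\qquad k_{i'u}(V_n)=-s-(Ar_n)_i,$$
and therefore
$$F_n(C_i)=\pi_n(i,1)-s-2(Ar_n)_i.\tag{5}$$

The Bellman equation gives $\omega=s/m$. Using (1), and counting only the initial stay at $i$ for the lower bound, we get
$$\frac{1-\chi}{1-\gamma}\max_{i\in\mathbb Z_3}\pi(i,1)\le\mathcal L(\pi)\le\frac1{1-\gamma}\max_{i\in\mathbb Z_3}\pi(i,1).\tag{6}$$

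Let $z_n(i)=\theta_n(i,0)-\theta_n(i,1)$ and $\sigma(z)=1/(1+e^z)$, so that $\pi_n(i,1)=\sigma(z_n(i))$. We apply $\sigma$ to vectors coordinatewise. Define $z^*>0$ by $\sigma(z^*)=s$, and assume throughout that $2\Theta>z^*$.

### A. Convergence of Actor-Critic

**Proposition 4.** Under AC, almost surely $r_n\to0$, $\theta_n$ converges, and $\pi_n(i,1)\to s$ for each $i\in\mathbb Z_3$.

*Proof.* Put $y_n=r_n-\frac12A^{-1}(\sigma(z_n)-s\mathbf 1)$. Since $z_{n+1}-z_n=o(a(n))$, equations (2) and (5) give
$$y_{n+1}(i)=y_n(i)-2\bar a_n(C_i)\big((Ay_n)_i+o(1)\big)+e_n(C_i).$$
By Lemma 1, $L=\limsup\|y_n\|$ satisfies $L\le\gamma L$. Thus $L=0$, and
$$(Ar_n)_i=\tfrac12\big(\sigma(z_n(i))-s\big)+o(1).$$

It follows that $k_{i1}(V_n)\ge1/2-o(1)$, so $\theta_n(i,1)\to-\Theta$ by Lemma 1. The drift of $\theta_n(i,0)$ is then
$$\tfrac12\bar b_n(i,0)\big(\sigma(\theta_n(i,0)+\Theta)-s+o(1)\big).$$
Since $\sigma$ is strictly decreasing, Lemma 1 gives $\theta_n(i,0)\to z^*-\Theta$. Hence $r_n\to0$. Finally $k_{i'u}(V_n)\to-s$, so $\theta_n(i',u)\to\Theta$. ∎

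### B. The Third Time Scale

From here until Theorem 12, the scheme is CA.

**Lemma 5.** Almost surely $r_n\to0$, and $\theta_n(i,1)=-\Theta$ for all $i\in\mathbb Z_3$ and all large $n$.

*Proof.* Let $L=\limsup\|r_n\|$ and $\eta>0$, and take $n$ large.

Suppose $r_n(i)>\gamma L+2\eta$, so that $(Ar_n)_i\ge\eta$. If $(Ar_n)_i\ge1/2$, then $F_n(C_i)\le-s$. Otherwise Lemma 2 puts $z_n(i)$ near $2\Theta$, so $\pi_n(i,1)\le s$ and $F_n(C_i)\le-2\eta$.

Suppose instead $r_n(i)<-\gamma L-2\eta$. Then both $k_{iu}(V_n)$ are at least $\eta$, so $z_n(i)$ is near $0$ and $F_n(C_i)\ge2\eta$.

Lemma 1 gives $L\le\gamma L+2\eta$, and hence $L=0$. Once $\|r_n\|\le1/4$, each update lowers $\theta_n(i,1)$ by at least half its step-size before projection. This coordinate therefore reaches $-\Theta$ and stays there. ∎

Choose sequences $\hat a_n,\hat b_n$ that are exactly power-logarithmic for $n\ge2$, with $\hat a_n\sim\bar a_n(C_i)$ and $\hat b_n\sim\bar b_n(i,u)$ a.s. Define
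$$c_n=\sqrt{\hat a_n\hat b_n},\qquad h_n=\sqrt{\hat a_n/\hat b_n},\qquad x_n=r_n/h_n,\qquad w_n=(x_n,z_n).$$
Then $h_n\to0$, $c_n$ is eventually decreasing, $\sum c_n=\infty$ and $\sum c_n^2<\infty$.

We also have $h_n/h_{n+1}-1=o(c_n)$. If $a$ and $b$ have different powers of $n$, the left side is $O(1/n)$, while $nc_n\to\infty$. If the powers agree, it is $O(1/(n\log n))$. This is $O(\hat a_n)=o(c_n)$, because $\sum\hat a_n=\infty$.

The recursions now read
$$x_{n+1}=\frac{h_n}{h_{n+1}}x_n+c_n\Lambda_n(G_n-B_nr_n),\tag{7}$$
$$z_{n+1}=\Pi\big(z_n+c_n\Lambda_n'D_nx_n\big),\tag{8}$$
where $\Pi$ projects onto $[0,2\Theta]^3$ and
$$G_n(i)=6\big(\phi_nI\{Y_n=i\}-sI\{Y_n=i'\}\big),$$
$$(B_nx)_i=6\big(x_i-\gamma x_{[\xi_n]}\big)I\{Y_n\in C_i\},\qquad (D_nx)_i=12\big(x_i-\gamma x_{[\xi_n']}\big)I\{Z_n=(i,0)\}.$$
The matrices $\Lambda_n$ and $\Lambda'_n$ are diagonal, with entries $\bar a_n(C_i)/(c_nh_{n+1})$ and $\bar b_n(i,0)h_n/c_n$. Both tend to $I$ a.s. Equation (7) always holds. Equation (8) holds whenever $\|r_n\|\le1/4$ and $\theta_n(i,1)=-\Theta$ for all $i\in\mathbb Z_3$.

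The samples $(Y_n,Z_n,\xi_n,\xi'_n)$ are i.i.d. and can be generated without reference to the actions $\phi_n$. They determine $\Lambda_n,\Lambda_n',B_n$ and $D_n$. Moreover $E D_n=A$ and $E[G_n\mid\mathcal F_n]=\sigma(z_n)-s\mathbf 1$.

So (7)–(8) is a scheme with the *single* step-size $c_n$. Below the upper boundary, its ODE is
$$\dot x=\sigma(z)-s\mathbf 1,\qquad \dot z=Ax\quad\text{reflected at }0.\tag{9}$$
Reflection means that a coordinate $z_i$ at $0$ stays there while $(Ax)_i\le0$. Equivalently, $z$ is the image of $z(0)+\int Ax$ under the coordinatewise Skorokhod map
$$y(t)\mapsto y(t)+\max_{t'\le t}\,(-y(t'))^+.$$
This map is $2$-Lipschitz in the supremum norm, so (9) is well posed. It has the equilibrium $w^*=(0,z^*\mathbf 1)$.

### C. Almost Sure Non-Convergence

**Lemma 6.** Almost surely, if $\pi_n$ converges then $w_n\to w^*$.

*Proof.* By (4), (5) and Lemma 5, the limit of $\pi_n(i,1)$ must be $s$. Thus $z_n\to z^*\mathbf 1$.

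Suppose $\|x_n\|\ge\eta>0$ along a subsequence. For a small $\tau>0$, let $n'$ be the first index with $\sum_{l=n}^{n'-1}c_l\ge\tau$. By (7),
$$\|x_l-x_n\|\le8\tau+o(1)\|x_n\|\qquad(n\le l\le n').$$
The projection in (8) is eventually inactive, and the martingale $\sum c_l\Lambda_l'(D_l-A)$ converges. Therefore
$$z_{n'}-z_n=(\tau A+o(1))x_n+O(\tau^2).$$
Since $\|Ax_n\|\ge(1-\gamma)\|x_n\|$, this contradicts the convergence of $z_n$ when $\tau$ is small. ∎

The next result is in the spirit of Pemantle's theorem on unstable equilibria [14]. We prove it directly, because (7)–(8) contain random perturbations that may vanish arbitrarily slowly. The idea of comparing two coupled trajectories is borrowed from saddle-point analysis [15].

**Proposition 7.** $P(w_n\to w^*)=0$.

*Proof.* The Jacobian of (9) at $w^*$ is $H(x,z)=(-s(1-s)z,\,Ax)$. The circulant matrix $A$ has eigenvalues $m(1-\chi\zeta)$ with $\zeta^3=1$. So $H$ has the six distinct eigenvalues
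$$\pm\sqrt{-s(1-s)\,m(1-\chi\zeta)}.$$
Two are imaginary, two have real part $\mu>0$, and two have real part $-\mu$. Let $Q$ be the spectral projection for the unstable pair. The $x$-part of each left eigenvector of $H$ is a Fourier vector and has no zero entry. Hence $Q$ does not annihilate the coordinate vector of $x(0)$.

*Step 1: two copies.* Fix a small $\eta>0$. Constants $K$ and $\kappa>0$ below do not depend on $\eta$ or $n$. Call a time $l$ *good* if $\theta_l(i,1)=-\Theta$ for all $i\in\mathbb Z_3$ and
$$|w_l-w^*|\le\eta,\qquad\|\Lambda_l-I\|\le\eta,\qquad\|\Lambda'_l-I\|\le\eta.$$

Suppose the proposition is false. By Lévy's zero-one law, for arbitrarily large $n$ there is a history up to time $n$ given which all $l\ge n$ are good with probability above $1-\eta$.

Continue this history in two copies $w_l$ and $\tilde w_l$. They share the samples $(Y_l,Z_l,\xi_l,\xi'_l)$ and draw their actions conditionally independently. Let $\mathcal A$ be the event that both copies are good at all $l\ge n$. Then $P(\mathcal A)\ge1-2\eta$.

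Put $y_l=w_l-\tilde w_l$, so $y_n=0$. If $n$ is large, then as long as both copies have been good, (7)–(8) give
$$y_{l+1}=e^{c_lH}y_l+c_l(M_l+R_l),\qquad |R_l|\le K\eta|y_l|,\tag{10}$$
where
$$M_l=\Big(\Lambda_l\big(G_l-\tilde G_l-\sigma(z_l)+\sigma(\tilde z_l)\big),\ \Lambda'_l(D_l-A)(x_l-\tilde x_l)\Big).$$
Set $M_l=0$ from the first time either copy is not good. Then $M_l$ is a bounded martingale difference sequence.

Before that time, $E[|QM_l|^2\mid\mathcal F_l]\ge\kappa$. Indeed, $Y_l=0$ with probability $1/6$. In that case $\phi_l-\tilde\phi_l$ has conditional variance at least $s/2$ given the shared samples, and it enters only the $x(0)$-coordinate.

*Step 2: staying near $w^*$ constrains the noise.* Put $t_l=\sum_{j=n}^{l-1}c_j$. For a bounded sequence $(f_l)_{l\ge n}$, define
$$(\mathcal Gf)_l=\sum_{n\le j<l}c_je^{(t_l-t_{j+1})H}(I-Q)f_j-\sum_{j\ge l}c_je^{(t_l-t_{j+1})H}Qf_j,$$
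$$\|f\|_*=\sum_{l\ge n}c_le^{-\mu t_l/2}|f_l|.$$
The matrices in the first sum are bounded by $K$, and those in the second by $Ke^{-\mu(t_j-t_l)}$. Exchanging the order of summation gives
$$\|\mathcal Gf\|_*+|(\mathcal Gf)_n|\le K\|f\|_*.$$

On $\mathcal A$ the sequence $y$ is bounded. Solving (10) forwards for $(I-Q)y$, and backwards from infinity for $Qy$, gives $y=\mathcal GM+\mathcal GR$. For small $\eta$ it follows that $\|y\|_*\le2\|\mathcal GM\|_*$. Since $y_n=0$, the vector $X=(\mathcal GM)_n$ equals $-(\mathcal GR)_n$. Hence
$$|X|\le K\eta\|\mathcal GM\|_*\quad\text{on }\mathcal A.\tag{11}$$

*Step 3: the noise violates the constraint.* Let $\psi^2=\sum_{t_j\le1}c_j^2$. Since $c_j\le1$ is decreasing, the sum of $c_j^2$ over each later window $k<t_j\le k+1$ is at most $2\psi^2$. Orthogonality of martingale differences gives
$$E|(\mathcal GM)_l|^2\le K\psi^2(1+t_l),\qquad\text{and so}\qquad E\|\mathcal GM\|_*\le K\psi.$$
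By (11) and Markov's inequality,
$$P(|X|>\sqrt\eta\,\psi)\le2\eta+K\sqrt\eta.\tag{12}$$

On the other hand, Step 1 gives $E|X|^2\ge\kappa P(\mathcal A)\psi^2$, and Burkholder's inequality gives $E|X|^4\le K\psi^4$. By the Paley–Zygmund inequality, $P(|X|\ge\kappa'\psi)\ge\kappa'$ for some $\kappa'>0$ independent of $\eta$ and $n$. This contradicts (12) for small $\eta$. ∎

### D. Three Bouncing Balls

Instability alone does not say how far the policy strays. To find out, we study (9) for small $s$. Put
$$v_0=\sqrt{2m\log2},\qquad \delta=\frac{(1-\chi)s}{2\log2},\qquad q=\delta z,\qquad v=\frac{Ax}{v_0},\qquad \tau=\delta v_0t.$$
In the time $\tau$, equation (9) becomes
$$q_i'=v_i\ \text{ reflected at }0,\qquad v_i'=f(q_i)-\chi f(q_{i-1})-1,\qquad f(q)=\frac{\sigma(q/\delta)}{2\delta\log2}.\tag{13}$$
Note that $\int_0^\infty f=1/2$.

As $\delta\to0$, this approaches the following *ball motion*. Three balls have heights $q_i$ and velocities $v_i$, and move under unit gravity. When ball $i$ lands with speed $J-1>1$, its velocity is reset to $1$ and the velocity of ball $i+1$ drops by $\chi J$. Call a motion *regular* on an interval if it has finitely many landings there, each of a single ball and at speed greater than $1$.

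**Lemma 8.** Let a ball motion start with positive heights and be regular on $[0,\bar\tau]$, with no landing at $\bar\tau$. Let $\delta\to0$, and let the initial data of (13) converge to those of the ball motion. Then the solution of (13) at time $\bar\tau$ converges to the state of the ball motion. If ball $i$ lands in $[0,\bar\tau]$, then for small $\delta$ the coordinate $q_i$ vanishes somewhere in that interval.

*Proof.* On any set $\{q\ge\eta\}$ with $\eta>0$, we have $f\to0$ uniformly. So it suffices to treat one landing, of ball $i$ at speed $J-1$.

Start a time $\eta$ before this landing, and take $\delta$ small in terms of $\eta$. Then $q_i=O(\eta)$ and $v_i=1-J+O(\eta)$. The other two heights exceed a positive constant independent of $\eta$. While they remain above half that constant,
$$v_i'=f(q_i)-1+o(1),\qquad (v_{i+1}+\chi v_i)'=O(1),\qquad v_{i-1}'=O(1).\tag{14}$$
Hence, away from the floor, the energy $\frac12v_i^2+\int_{q_i}^\infty f$ changes by at most twice the distance travelled.

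During the descent, it follows that
$$(J-1)^2-1-O(\eta)\le v_i^2\le (J-1)^2+O(\eta).$$
So the ball reaches the floor in time $O(\eta)$, with bounded speed. There $v_i'\ge f(0)-2$, and $v_i$ reaches $0$ in a further time $O(\delta)$.

In the variables $q_i/\delta$ and $\tau/\delta$, the motion that follows converges to the solution of
$$z''=\frac{\sigma(z)}{2\log2},\qquad z(0)=z'(0)=0.$$
This solution has $z\to\infty$ and $z'\to1$. After a time $o(1)$, therefore, $q_i=o(1)$, $v_i=1+O(\eta)$ and $\int_{q_i}^\infty f\le\eta$. The energy estimate then keeps $v_i=1+O(\eta)$ until $q_i=\eta$.

The whole encounter lasts a time $O(\eta)$. By (14) all velocities stay bounded, so the other heights move by $O(\eta)$ and (14) does hold throughout. The velocity $v_i$ has increased by $J+O(\eta)$. By (14), $v_{i+1}$ has decreased by $\chi J+O(\eta)$, and $v_{i-1}$ has changed by $O(\eta)$.

The state is thus within $O(\eta)$ of the ball motion just after the landing, and $f$ is again negligible until the next one. Let $\eta\to0$. ∎

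**Lemma 9.** Put
$$d=\frac{2(1-\chi)}{3-\chi},\qquad J=\frac6{3-\chi}.$$
There is a regular periodic ball motion in which the balls land in cyclic order, at intervals $d$ and at speed $J-1$. Let $(q^\circ,v^\circ)$ be its state a time $3d/4$ after a landing of ball $0$. Every motion starting close enough to $(q^\circ,v^\circ)$ is regular forever, and its states a time $3d/4$ after the successive landings of ball $0$ converge to $(q^\circ,v^\circ)$.

*Proof.* Suppose the balls land in cyclic order. Let $d_k$ be the time between landings $k-1$ and $k$, and let $J_k-1$ be the speed of landing $k$.

The ball making landing $k$ left the floor with velocity $1$ a time $T_k=d_k+d_{k-1}+d_{k-2}$ earlier. Since then it has received one kick, at landing $k-1$. Hence
$$T_k-\tfrac12T_k^2=\chi J_{k-1}d_k,\qquad J_k=T_k+\chi J_{k-1}.\tag{15}$$

The stated $d$ and $J$ solve (15), and $J>2$. The corresponding height during a flight is
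$$\tau-\tfrac12\tau^2-\chi J(\tau-2d)^+,\qquad 0\le\tau\le3d.$$
This is strictly concave and vanishes at both ends, so it is positive in between. The periodic motion therefore exists and is regular.

Its landings are transversal. Hence nearby motions make their first three landings in the same order and remain nearby. From then on, the state just after landing $k$ is determined by $(d_k,d_{k-1},J_k)$.

Near the fixed point $(d,d,J)$, equations (15) define a smooth map on these triples, since the derivative of the first equation in $d_k$ is $1-J\ne0$. It remains to show that this fixed point is attracting. Linearising (15), each nonzero eigenvalue $\lambda$ satisfies
$$\chi J\lambda^2(\lambda-\chi)=\big[(1-3d)(\lambda-\chi)-\chi d\big](\lambda^2+\lambda+1),$$
that is,
$$(3+\chi)\lambda^3+3(1-2\chi-\chi^2)\lambda^2+3(1-\chi)^2\lambda+\chi(3\chi-1)=0.$$
The substitution $\lambda=(1+\zeta)/(1-\zeta)$ turns this into
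$$(3+2\chi+3\chi^2)\zeta^3+3(1+\chi)(1+3\chi)\zeta^2+3(1-\chi)(3+5\chi)\zeta+3(1-\chi)(3-\chi)=0.$$
All coefficients are positive, and
$$3(1+\chi)(1+3\chi)(3+5\chi)\ge9+51\chi>9+10\chi\ge(3-\chi)(3+2\chi+3\chi^2).$$
By the Routh–Hurwitz criterion, all three roots have $\operatorname{Re}\zeta<0$. So every eigenvalue has $|\lambda|<1$. ∎

Take a small closed ball $\mathcal B$ centred at $(q^\circ,v^\circ)$, and let $\mathcal B'$ be the concentric open ball of half the radius. By Lemma 9, the motion from each point of $\mathcal B$ lies in $\mathcal B'$ at some time $\bar\tau\ge1$ by which every ball has landed. By Lemma 8, the same holds for (13) on a neighbourhood of that point, for all small $\delta$. Finitely many such neighbourhoods cover $\mathcal B$.

We regard $\mathcal B$ and $\mathcal B'$ as sets in the coordinates $(x,z)$, with centre $w^\circ=(x^\circ,z^\circ)$. We have shown that every sufficiently small $s$ has the following return property.

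**(R)** There are $0<T_-\le T_+<\infty$ such that every solution of (9) starting in $\mathcal B$ lies in $\mathcal B'$ at some time in $[T_-,T_+]$, and each $z_i$ has vanished before that time.

### E. Returns to the Uniform Policy

Fix an $s$ satisfying (R). We show that the algorithm can enter $\mathcal B$ at a late time and then keep returning to it. This follows the usual pattern for attainable attractors [16].

**Lemma 10.** There is a continuous piecewise linear path $\bar x:[0,T]\to\mathbb R^3$ with the following properties. It starts at $-\mathbf 1$, and all its slopes are smaller than $s$ in modulus. The reflected solution of $\dot{\bar z}=A\bar x$ with $\bar z(0)=0$ satisfies $(\bar x(T),\bar z(T))=w^\circ$.

*Proof.* Along the periodic motion put $W=(1-\gamma)A^{-1}v$. Between landings $W_i'=-1$. A landing of ball $i$ changes only $W_i$, raising it by $(1-\chi)J=3d$. Since $v$ has mean zero over a period, each $W_i$ is a sawtooth between $\pm3d/2$. At $(q^\circ,v^\circ)$ we thus have $\|W\|<3d/2$.

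Set $T_1=3d/(2\delta v_0)$. Using $\delta v_0^2=(1-\gamma)s$, we get $\|x^\circ\|<sT_1$. Next define
$$z^1=z^\circ-\tfrac12T_1Ax^\circ=\delta^{-1}\big(q^\circ-\tfrac{3d}4v^\circ\big).$$
This vector has positive entries. The ball that has been kicked has $v_i^\circ=1-J+d/4<0$. Each of the other two has been in flight for a time $\tau\ge3d/4$, and its height $\tau-\tau^2/2$ is positive and exceeds $\tau v_i^\circ=\tau(1-\tau)$.

The path has three parts.

1. Move $\bar x$ slowly and linearly from $-\mathbf 1$ to $0$. This leaves $\bar z=0$.
2. Let $\bar x$ equal $A^{-1}z^1$ times a long triangular bump of integral one. This takes $\bar z$ to $z^1$.
3. Move $\bar x$ linearly from $0$ to $x^\circ$ in time $T_1$. This takes $\bar z$ along the segment from $z^1$ to $z^\circ$. ∎

Choose $R$ so that $R-1$ bounds all coordinates of this path, and of all solutions of (9) from $\mathcal B$ up to time $T_+$. Put $\bar\Theta=R+z^*$.

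**Proposition 11.** If $\Theta\ge\bar\Theta$, then with positive probability $\liminf_nz_n(i)=0$ for every $i\in\mathbb Z_3$.

*Proof.* Extend $\bar x$ by $-\mathbf 1$ to negative times, and now let $t_n=\sum_{l<n}c_l$. Given $N$, let $N'$ be the first index with $t_{N'}\ge t_N+T$.

Define a law $P_N$ by changing only the choice of actions. For $n<N'$ and $Y_n=i\in\mathbb Z_3$, set
$$\phi_n=I\{x_n(i)<\bar x_i(t_n-t_N)\}.$$
All other actions are drawn from $\pi_n$. Only finitely many choices are changed, and each has positive probability under $P$. So $P_N\ll P$, and it suffices to prove the claim under one $P_N$.

*Step 1: the state at time $N$.* Before time $N$ the rule is $\phi_n=I\{x_n(i)<-1\}$. Suppose this rule were used forever. Then
$$F_n(C_i)=I\{r_n(i)<-h_n\}-s-2(Ar_n)_i,$$
and Lemma 1 gives $r_n\to0$, as in Lemma 5. The indicator must switch infinitely often, since otherwise (2) would make $r_n(i)$ unbounded.

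By (7), $x_n(i)+1=O(c_n)$ at each late switch. While $|x_n(i)+1|\le1$, the drift of $x_n(i)$ is
$$c_n\big(I\{x_n(i)<-1\}-s+o(1)\big),$$
which points towards $-1$. The noise has a convergent sum, so the excursion argument of Lemma 1 gives $x_n\to-\mathbf 1$ a.s.

All late updates then push both $\theta_n(i,0)$ and $\theta_n(i,1)$ down, and both eventually equal $-\Theta$. Consequently, as $N\to\infty$, we have $x_N\to-\mathbf 1$ in $P_N$-probability, and with probability tending to one $\theta_N(i,u)=-\Theta$ for all $i\in\mathbb Z_3$ and $u\in U$.

*Step 2: the error terms.* With conditional expectations taken under $P_N$, let
$$M_j=\big(G_j-E[G_j\mid\mathcal F_j],\ (D_j-A)x_jI\{\|x_j\|\le R\}\big).$$
For $n\ge N$, put
$$\mathcal E_n=\sup_{l\ge n}\Big(c_l+h_l+\frac{|h_l/h_{l+1}-1|}{c_l}+\|\Lambda_l-I\|+\|\Lambda_l'-I\|+\Big\|\sum_{j=n}^lc_jM_j\Big\|\Big).$$
Then $\mathcal E_n\le2\mathcal E_N$, and $\mathcal E_n\to0$ $P_N$-a.s.

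The $M_j$ are bounded uniformly in $N$, and the law of $(\Lambda_l,\Lambda_l')_l$ does not depend on $N$. By Doob's inequality, $\mathcal E_N\to0$ in $P_N$-probability. Thus, for any $\eta>0$ and all large $N$, the following event has positive $P_N$-probability:
$$\mathcal E_N+\|x_N+\mathbf 1\|\le\eta,\qquad \theta_N(i,u)=-\Theta\quad(i\in\mathbb Z_3,\ u\in U).$$
We work on this event, with $\eta$ small.

As long as $\|w_n\|\le R$, the coordinates $\theta_n(i,1)$ stay at $-\Theta$ and the upper projection in (8) is inactive. Equation (8) is then exactly the Skorokhod map applied to the partial sums of its increments.

*Step 3: entering $\mathcal B$.* On $[N,N']$, the drift of $x_n(i)-\bar x_i(t_n-t_N)$ points towards zero, because the slopes of $\bar x$ are smaller than $s<1-s$ in modulus. This difference therefore stays $O(\eta)$. By the Lipschitz property of the Skorokhod map, $z_n-\bar z(t_n-t_N)$ is also $O(\eta)$. Hence $w_{N'}\in\mathcal B$.

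*Step 4: returning to $\mathcal B$.* Suppose $n\ge N'$ and $w_n\in\mathcal B$. Over the next $T_+$ units of time, the iterates satisfy the integral form of (9) up to an error $O(\mathcal E_n)$, as long as their norm is at most $R$.

The Lipschitz property and Gronwall's inequality keep them within $K\mathcal E_n$ of the solution of (9) from $w_n$, with $K$ independent of $n$ and $N$. For small $\eta$, their norm therefore does remain at most $R$. By (R), each $z_l(i)$ falls to at most $K\mathcal E_n$, and $w_l$ then returns to $\mathcal B$.

By induction this repeats forever. Since $\mathcal E_n\to0$, the claim follows. ∎

We can now state the main result.

**Theorem 12.** For every $\gamma\in(0,1)$ and $\epsilon\in(0,1)$, there are an MDP with six states, two actions and costs in $[-1,1]$, an aggregation into pairs with $\omega\le\epsilon$, and a number $\bar\Theta$ with the following property. For every $\Theta\ge\bar\Theta$ and every initial condition, under Assumptions 1 and 2:

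(a) AC converges almost surely, and its limiting policy has loss at most $\epsilon$.

(b) Under CA, almost surely $V_n$ converges to the same limit as under AC, and $\pi_n$ does not converge.

(c) Under CA, with positive probability,
$$\limsup_n\mathcal L(\pi_n)\ge\frac{1-\epsilon}{2(1-\gamma)}.$$

The uniformly random policy on this MDP has loss at most $1/(2(1-\gamma))$.

*Proof.* Choose $\chi<\min(\gamma,\epsilon)$. Then choose $s\le\epsilon(1-\gamma)$ small enough for (R), so that $\omega=s/m\le\epsilon$.

Part (a) follows from Proposition 4 and (6). Part (b) follows from Lemmas 5 and 6 and Proposition 7. On the event of Proposition 11, $\limsup_n\pi_n(i,1)=\sigma(0)=1/2$, so (6) gives (c). The last statement also follows from (6). ∎

**Remark 13.** For given step-sizes, $\Theta$ and initial condition, the probability in (c) can be brought arbitrarily close to one. Take many disjoint copies of the MDP, and let $Z_n$ consist of $Y_n$ and an independent uniform action. Because the step-sizes use local counters, the copies, each observed at its own update times, evolve independently. The block size, the error $\omega$ and part (a) are unchanged.

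**Remark 14.** The example uses the coordinatewise clipping of [1], [2]. Without clipping, $z_n(i)$ would have drift $(1+o(1))\hat b_n$ and would tend to infinity under both schemes. The bad iterates are also sparse, as Theorem 3 requires: by (4) and (5), $\bar\pi_n(i,1)\to s$.

## VI. Conclusions

The tabular guarantee for critic-actor extends to state aggregation for the critic and for the averaged policy. For the policy iterates it fails already when states are merged in pairs, with arbitrarily small approximation error, on a problem where actor-critic converges. Neither a larger clipping radius nor a wider separation of the step-sizes within Assumption 1 removes the failure, whereas averaging the policies does. We have not determined whether part (c) of Theorem 12 holds with probability one on the six-state example.
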